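# A Short Analysis of Branch-and-Bound Greedy Poisson Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot channel simulation asks for a short description of one sample from a target distribution $Q$, given shared samples from a proposal $P$. Flamich (2023) proved that on the real line, when $dQ/dP$ is unimodal, branch-and-bound greedy Poisson rejection sampling (GPRS) achieves near-optimal codelength in about $2.41\,D_{\mathrm{KL}}[Q\|P]+\mathcal O(1)$ expected steps. We give a short, self-contained proof. Its main point is that the sampler's efficiency follows from its exactness: every rule that stops the underlying binary search at a $Q$-distributed point is fast and has a short code. This takes one supermartingale and two applications of Jensen's inequality. The same calculation lowers the asymptotic slope of the runtime bound to $2\ln 2\approx1.39$, which is optimal for this algorithm.

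## 1 Introduction

A lossy compressor may represent its input $\mathbf y$ by a random draw $\mathbf x\sim P_{\mathbf x\mid\mathbf y}$. With shared randomness, sending this draw costs little more than the mutual information $I[\mathbf x;\mathbf y]$ (Harsha et al., 2007; Li and El Gamal, 2018). The obstacle is time, because general-purpose protocols inspect exponentially many candidates.

Flamich (2023) removed this obstacle for one-dimensional problems with a unimodal density ratio. That paper's main result says that branch-and-bound GPRS returns an exact sample, and that its number of steps $D$ and its coding cost satisfy

$$
\mathbb E[D]\le \frac{D_{\mathrm{KL}}[Q\|P]}{\log_2(4/3)}+\mathcal O(1),
\qquad
\mathbb H[\mathbf x\mid\Pi]\le I[\mathbf x;\mathbf y]+2\log_2(I[\mathbf x;\mathbf y]+1)+11, \tag{1}
$$

where $\Pi$ is the shared randomness (Theorems 3.6 and 3.7 there). The proof first bounds the index of the accepted point in an exhaustive search. It then converts that index into a depth, using an entropy argument on the frontier of a random tree. The codelength needs a further calculation with step-by-step acceptance probabilities.

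We replace these arguments by looking at one quantity, the distance from the output to the mode. The search approaches the mode geometrically fast, so a long run ends very close to it. But a sample from $Q$ can typically be that close only if $D_{\mathrm{KL}}[Q\|P]$ is large.

Our contributions are the following:

- We prove correctness and both bounds in (1) from textbook facts. The ratio $dQ/dP$ may be unbounded, and $P$ may have atoms.
- We show that the two bounds use nothing about the acceptance rule except that it is a stopping rule with the right output law.
- We identify the optimal asymptotic slope of the runtime bound as $2\ln2$.

## 2 Background

Throughout, $\log$ has base 2, divergences are in bits, and $|B|$ is the length of an interval $B$.

### 2.1 Poisson Processes

A $(1,P)$-Poisson process $\Pi$ is a Poisson process on $[0,\infty)\times\mathbb R$ with mean measure $\mu=dt\otimes P$. A point $(t,x)\in\Pi$ is an *arrival*, with time $t$ and position $x$. Almost surely the times are distinct, and finitely many precede any given time. We use two standard facts (Kingman, 1993; Last and Penrose, 2017).

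**Strong Markov property:** Condition on $\Pi$ up to a finite stopping time, and let $B$ be determined by this past, with $P(B)>0$. The next arrival with position in $B$ comes after an $\mathrm{Exp}(P(B))$ wait. Its position is independent of the wait and has law $P(\cdot\mid B)$.

**Mecke's formula:** Let $A$ be measurable, and let $C(t,x)\subseteq[0,t)\times\mathbb R$ be a measurable family of sets. Then

$$
\mathbb E\,\#\{(t,x)\in\Pi\cap A:\ \Pi\cap C(t,x)=\emptyset\}=\int_A e^{-\mu(C(t,x))}\,dt\,dP(x). \tag{2}
$$

### 2.2 Channel Simulation

Alice and Bob know $P_{\mathbf x,\mathbf y}$ and share a $(1,\mathrm{Unif}(0,1))$-Poisson process $\hat\Pi$. Applying the quantile function of $P_{\mathbf x}$ to its positions gives them a $(1,P_{\mathbf x})$-Poisson process $\Pi$. Alice observes $\mathbf y\sim P_{\mathbf y}$, independent of $\hat\Pi$. She sends a word of a prefix code, which may depend on the shared randomness, and from it Bob must produce $\mathbf x\sim P_{\mathbf x\mid\mathbf y}$.

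Alice will run a sampler with target $Q=P_{\mathbf x\mid\mathbf y}$ and proposal $P=P_{\mathbf x}$. We abbreviate

$$
K=D_{\mathrm{KL}}[Q\|P],\qquad I=I[\mathbf x;\mathbf y]=\mathbb E_{\mathbf y}[K].
$$

In the runtime and codelength bounds we take these to be finite, since there is nothing to prove otherwise.

## 3 Branch-and-Bound Greedy Poisson Rejection Sampling

Let $Q\ll P$ be distributions on $\mathbb R$, and let $r=dQ/dP$ be unimodal with mode $x^*\in[-\infty,\infty]$. That is, $r$ is nondecreasing on $(-\infty,x^*)$ and nonincreasing on $[x^*,\infty)$. We describe the sampler as a search together with a rule for stopping it.

**The search:** Say that $x'$ *shields* $x$ if $x\le x'<x^*$ or $x^*\le x'\le x$. In that case $r(x')\ge r(x)$. Start with $B_1=\mathbb R$. At step $d$, visit the earliest arrival $(T_d,X_d)$ of $\Pi$ with position in $B_d$. Then form $B_{d+1}$ by deleting from $B_d$ all points shielded by $X_d$. Shielding is transitive, so

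$$
\text{an arrival is visited if and only if no earlier arrival shields it.} \tag{3}
$$

**The acceptance rule:** With the convention $1/0=\infty$, define

$$
G(h)=\int(r-h)^+\,dP,\qquad \sigma(h)=\int_0^h\frac{d\eta}{G(\eta)}.
$$

GPRS stops at $D=\min\{d:T_d<\sigma(r(X_d))\}$ and returns $X_D$.

By the strong Markov property, this is Algorithm 5 of Flamich (2023), where $G(h)$ is written $w_Q(h)-h\,w_P(h)$. The following three theorems are proved in Appendices A, B and C, respectively.

**Theorem 3.1 (Correctness).** *Almost surely $D<\infty$, and $X_D\sim Q$.*

**Theorem 3.2 (Expected Runtime).** *For every $s\in(0,1)$,*

$$
\mathbb E[D]\cdot\log\frac{2+2s}{2+s}\ \le\ 1+\frac{s}{1-s}\Big(K+\log\frac1s\Big). \tag{4}
$$

*In particular, $\mathbb E[D]\le2.2K+11$ and $\mathbb E[D]\le(2\ln2)K+\mathcal O(\sqrt{K+1})$, with an absolute implied constant.*

**Theorem 3.3 (Expected Codelength).** *Suppose that $\mathbf x$ is real-valued and that $dP_{\mathbf x\mid\mathbf y}/dP_{\mathbf x}$ is unimodal for almost every $\mathbf y$. Then the output of GPRS satisfies*

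$$
\mathbb H[\mathbf x\mid\Pi]\le I+2\log(I+1)+9.
$$

*Moreover, it can be sent with a prefix code of expected length at most $I+2\log(I+1)+11$, with Alice and Bob each visiting at most $2.2I+11$ arrivals on average.*

Since $2.2<1/\log(4/3)$, these theorems contain (1).

### 3.1 Why an exact sampler must be fast

A quantile transform reduces everything to $P=\mathrm{Unif}(0,1)$. In this case we start from $B_1=(0,1)$ and write $m\in[0,1]$ for the mode. Both efficiency bounds come from the next lemma, which is proved in Appendix B.

**Lemma 3.4 (Distance to the Mode).** *Let $P=\mathrm{Unif}(0,1)$. Let $D\ge1$ be any almost surely finite stopping time of the search towards $m$. Suppose that $X_D\sim Q$ with $K<\infty$, and put*

$$
L=\mathbb E\Big[\log\frac1{|X_D-m|}\Big].
$$

*Then, for every $s\in(0,1)$,*

$$
L\le1+\frac{K+\log(1/s)}{1-s}, \tag{5}
$$

$$
\mathbb E[D]\cdot\log\frac{2+2s}{2+s}\le sL+1-s. \tag{6}
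$$

Substituting (5) into (6) gives the runtime bound. For the codelength, the last interval $B_D$ has length at least $|X_D-m|$. Naming it among the disjoint intervals of its depth therefore costs at most about $L$ bits.

As $s\to0$, the lemma loses nothing to first order. Appendix D proves the following complement, which the three theorems do not use.

**Proposition 3.5 (Optimality of the Slope).** *For every $K>0$ there is a pair $Q,P$ with divergence $K$ and a unimodal ratio for which GPRS has $\mathbb E[D]\ge(2\ln2)K-1$.*

## 4 Related Work

**Analyses of GPRS:** The algorithm and the result (1) are due to Flamich (2023). Appendix A is that paper's derivation of $\sigma$, reversed so that it becomes a verification. The code in Appendix C also comes from there: it uses a geometric law for the depth and a dyadic subinterval for the node. We merge its two parts into one arithmetic-coding step.

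The closest later work is Flamich's thesis (2025, Theorems 5.2.5 and 5.2.6), which simplifies and tightens the original proofs. We rely on memory for its details. As we recall it, the thesis bounds the mass of the final interval using the Poisson process analysis of GPRS, and obtains the slope $1/(\log e-1)\approx2.26$. In the present proof, no estimate of the accepted index or arrival time is needed, and $\sigma$ plays no part in Lemma 3.4.

**Greedy rejection coding:** Flamich, Markou and Hernández-Lobato (2023) prove bounds of the same form for a different sampler, with a stated slope of about $4.82$. They combine interval contraction with a bound on the expected log-mass of that sampler's final interval. We share this two-step plan. The simplification is that the mass of the final interval depends on the history of the run, whereas the law of $|X_D-m|$ is known as soon as the sampler is known to be exact.

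**Sources of the tools:** Branch-and-bound sampling on such trees goes back to A\* sampling (Maddison et al., 2014). At $s=1$, our inequality (7) is the $3/4$ contraction used by Flamich, Markou and Hernández-Lobato (2022). Markou (2022) uses the reduction to a uniform proposal for continuous $P$. Inequality (5) is an instance of the Donsker–Varadhan change-of-measure inequality. The count in Appendix D is the familiar record count behind the $2\ln n$ depth of random binary search trees (Devroye, 1988).

## 5 Discussion and Future Work

The runtime and codelength guarantees of branch-and-bound GPRS are properties of its search, and any exact stopping rule inherits them. The stretch function $\sigma$ and unimodality are needed only to supply one such rule.

We have not optimized the additive constants, and we do not claim that the $\sqrt{K+1}$ term in Theorem 3.2 is sharp. Our codelength bound keeps the coefficient 2 on the logarithm in (1), and does not address the coefficient 1 conjectured by Flamich (2023). It would be interesting to find a potential like that of Appendix B for searches in higher dimensions.

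## A Correctness of GPRS

**The search finds the first arrival under the graph:** Let $A=\{(t,x):t<\sigma(r(x))\}$. If $(t,x)\in A$ is shielded by an earlier arrival $(t',x')$, then

$$
t'<t<\sigma(r(x))\le\sigma(r(x')),
$$

so $(t',x')\in A$ too. By (3), the first arrival in $A$, if there is one, is therefore visited and returned.

**Its position has law $Q$:** Let $w(h)=P(r>h)$, so that $G(h)=\int_h^\infty w(\eta)\,d\eta$ and $G(0)=1$. Let $r^*$ be the essential supremum of $r$. On $[0,r^*)$ the function $G$ is positive and continuous, so $\sigma$ is strictly increasing there, with $\sigma'=1/G$.

Put $\Lambda(t)=\mu\big(A\cap([0,t)\times\mathbb R)\big)$. For $h<r^*$, substituting $t=\sigma(\eta)$ gives

$$
\Lambda(\sigma(h))=\int_0^{\sigma(h)}P(\sigma\circ r>t)\,dt=\int_0^h\frac{w(\eta)}{G(\eta)}\,d\eta=-\ln G(h).
$$

By (2), the first arrival in $A$ has the sub-probability law $\mathbf 1_A(t,x)\,e^{-\Lambda(t)}\,dt\,dP(x)$. Since $r(x)\le r^*$ for $P$-almost every $x$, its position has $P$-density

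$$
\int_0^{\sigma(r(x))}e^{-\Lambda(t)}\,dt=\int_0^{r(x)}G(h)\,\sigma'(h)\,dh=r(x).
$$

This density integrates to 1. Hence the arrival exists almost surely and its position has law $Q$, which proves Theorem 3.1. ∎

## B Analysis of the Runtime

### B.1 Proof of Lemma 3.4

Let the search continue forever, and let $\mathcal F_d$ be generated by its first $d$ visits. Write $B_{d+1}=(m-a_d,\,m+b_d)$ and define

$$
\Psi_d=a_d^s+b_d^s.
$$

By concavity, $\Psi_0=m^s+(1-m)^s\le2^{1-s}$.

**The output is not too close to the mode:** Since $X_D\sim Q$, the variable $\log r(X_D)$ is integrable with mean $K$. Jensen's inequality gives

$$
(1-s)L-K=\mathbb E\Big[\log\frac{|X_D-m|^{s-1}}{r(X_D)}\Big]
\le\log\int_0^1|x-m|^{s-1}\,dx=\log\frac{\Psi_0}{s}\le1-s+\log\frac1s.
$$

This is (5). In particular, $L<\infty$.

**A long search ends close to the mode:** Condition on $\mathcal F_d$ and write $a=a_d$, $b=b_d$. The next position is uniform on $(m-a,m+b)$. With probability $a/(a+b)$ it replaces $a$ by $Ua$, and otherwise it replaces $b$ by $Ub$, where $U\sim\mathrm{Unif}(0,1)$. Since $\mathbb E[1-U^s]=s/(1+s)$,

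$$
\mathbb E[\Psi_d-\Psi_{d+1}\mid\mathcal F_d]
=\frac{s}{1+s}\cdot\frac{a\cdot a^s+b\cdot b^s}{a+b}
\ge\frac{s}{1+s}\cdot\frac{\Psi_d}{2}. \tag{7}
$$

The inequality is a rearrangement of $(a-b)(a^s-b^s)\ge0$.

Thus $\kappa^d\Psi_d$ is a nonnegative supermartingale for $\kappa=(2+2s)/(2+s)$. By optional stopping, its mean at any almost surely finite stopping time is at most $\Psi_0$. As $|X_D-m|$ equals $a_D$ or $b_D$,

$$
\mathbb E\big[\kappa^D|X_D-m|^s\big]\le\mathbb E[\kappa^D\Psi_D]\le2^{1-s}.
$$

Taking logarithms and applying Jensen's inequality gives $\mathbb E[D]\log\kappa-sL\le1-s$, which is (6). ∎

### B.2 Proof of Theorem 3.2

**Reduction to a uniform proposal:** Let $F^{-1}$ be the quantile function of $P$, and realize $\Pi$ as the image of $\hat\Pi$, as in Section 2.2. Put $m=P((-\infty,x^*))$. The map $F^{-1}$ is nondecreasing. It sends $(0,m)$ into $(-\infty,x^*)$ and $(m,1)$ into $[x^*,\infty)$. Ignoring the null point $m$, it therefore preserves shielding, and $\hat r=r\circ F^{-1}$ is a unimodal density on $(0,1)$ with mode $m$.

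The law of $\hat r$ under the uniform distribution equals the law of $r$ under $P$. The two problems thus have the same $K$ and $\sigma$, and by Appendix A the two runs return corresponding arrivals. By (3), every arrival visited in the original run is also visited in the uniform run. It suffices to bound the latter.

**The bounds:** By Theorem 3.1, Lemma 3.4 applies to GPRS. Substituting (5) into (6) gives (4). For $s=1/4$, this reads

$$
\mathbb E[D]\le\frac{K+5}{3\log(10/9)}\le2.2K+11.
$$

For general $s$, we have $\ln\kappa\ge1-1/\kappa=s/(2+2s)$, so (4) implies

$$
\mathbb E[D]\le(2\ln2)(1+s)\Big(\frac1s+\frac{K+\log(1/s)}{1-s}\Big).
$$

Choosing $s=(K+4)^{-1/2}$ gives $\mathbb E[D]\le(2\ln2)K+\mathcal O(\sqrt{K+1})$. ∎

## C Analysis of the Codelength

Alice runs the uniform search of Appendix B.2, and the output is $\mathbf x=F^{-1}(X_D)$. This output is a function of $(\Pi,\mathbf y)$, and $\mathbf y$ is independent of $\hat\Pi$. Hence $\mathbb H[\mathbf x\mid\Pi]=\mathbb H[\mathbf x\mid\hat\Pi]$. All expectations below include the average over $\mathbf y$.

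**The shared tree:** Start from the root $(0,1)$ at depth 1, and split each interval at the position of its earliest arrival. This tree depends only on $\hat\Pi$, and the intervals at each depth are disjoint. Whatever $\mathbf y$ is, the search follows a branch of the tree, and the node $B_D$ determines $\mathbf x$.

Let $M=11(I+1)$, so that $\mathbb E[D]\le2.2I+11\le M$. Give a node $B$ at depth $d$ the weight

$$
q(B)=\gamma_d\,|B|,\qquad\gamma_d=\frac1M\Big(1-\frac1M\Big)^{d-1}.
$$

The weights sum to at most 1, so Gibbs' inequality gives $\mathbb H[\mathbf x\mid\hat\Pi]\le\mathbb E[-\log q(B_D)]$.

**Cost of the depth:** Since $(M-1)\log\frac M{M-1}\le\log e$ and $11e<32$,

$$
\mathbb E[-\log\gamma_D]=\log M+(\mathbb E[D]-1)\log\frac M{M-1}\le\log(eM)\le\log(I+1)+5.
$$

**Cost of the interval:** We have $|B_D|\ge|X_D-m|$. Averaging (5) over $\mathbf y$ with $s=1/(I+2)$ gives

$$
\mathbb E[-\log|B_D|]\le1+\Big(1+\frac1{I+1}\Big)\big(I+\log(I+2)\big)\le I+\log(I+1)+4.
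$$

The last step uses $I+\log(I+2)\le2(I+1)$ and $\log(I+2)\le\log(I+1)+1$. Adding the two costs,

$$
\mathbb H[\mathbf x\mid\Pi]\le\mathbb E[-\log q(B_D)]\le I+2\log(I+1)+9. \tag{8}
$$

**The code:** Cut $(0,1)$ into consecutive blocks of lengths $\gamma_1,\gamma_2,\dots$, and rescale the depth-$d$ nodes into the $d$th block. The nodes become disjoint open intervals of lengths $q(B)$. Each contains an open dyadic interval of length $2^{-k}$, where $k=\lceil-\log q(B)\rceil+1$. Use the $k$-bit name of the leftmost such interval as the codeword of $B$.

Disjointness makes this a prefix code, and by (8) its expected length is at most $I+2\log(I+1)+11$. Alice computes the codeword from $D$ and $B_D$ alone. Bob finds $D$ from the block containing the dyadic interval. He then descends from the root to depth $D$, always choosing the child whose image in that block contains the dyadic interval. Each party visits $D$ nodes, which proves Theorem 3.3. ∎

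## D Optimality of the Slope

Let $P=\mathrm{Unif}(0,1)$, and let $Q$ be uniform on the interval $J$ of length $\delta=2^{-K}$ centred at $m=1/2$. Then $G(h)=1-\delta h$ on $[0,1/\delta]$. So $\sigma\circ r$ is infinite on $J$ and zero elsewhere, and GPRS stops at the first arrival in $J$.

Consider an arrival at time $t$ and distance $z>0$ from $J$. It is visited before termination exactly when no earlier arrival lies in $J$ or between it and $J$. That region has mean measure $t(\delta+z)$, so (2) gives

$$
\mathbb E[D]=1+2\int_0^{(1-\delta)/2}\!\!\int_0^\infty e^{-t(\delta+z)}\,dt\,dz
=1+2\ln\frac{1+\delta}{2\delta}\ge(2\ln2)K-1.
$$

This proves Proposition 3.5. ∎
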